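# Convergence of Greedy Alternating Projection via a Single Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating projection solves the kernel linear systems of Gaussian process regression one block at a time. Wu et al. (2024) showed that, with greedy block selection, $t$ epochs multiply the squared error by at most $\exp(-t/\kappa')$, where $\kappa'$ is a block condition number. Their proof uses three lemmas and passes through an auxiliary objective and the Polyak–Łojasiewicz inequality. In this note, we prove the full theorem from one lemma, whose proof is a one-line calculation. The lemma measures the progress of an update on an arbitrary index set. On the selected block it gives the decrease of the error, and on the set of all indices it gives the error itself. Their quotient is the rate. The underlying inequalities are classical, and our saving over the shortest known argument for single coordinates is only one of organization.

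## 1 INTRODUCTION

Most of the cost of fitting a Gaussian process (GP) lies in linear systems with a dense positive definite kernel matrix. On large datasets these systems are solved iteratively, and usually to modest accuracy. Wu et al. (2024) use alternating projection for this task. Each update finds the block with the largest residual and solves the equations of that block exactly. Their main theorem gives a linear convergence rate for any number of right-hand sides.

Their proof treats the solver as coordinate descent. It introduces a quadratic objective, identifies the gradient with the negative residual, and derives the Polyak–Łojasiewicz (PL) inequality from strong convexity. It then converts objective values back into errors. Thus one argument bounds the progress of an update, and another bounds the error that remains.

The second argument is unnecessary. An update on *all* indices solves the system, so the remaining error is itself the progress of an update.

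**Contributions.** We give a self-contained proof of the theorem of Wu et al. (2024), with the same constant, for every partition and any number of right-hand sides. It uses one lemma twice, and its only external input is the Rayleigh quotient bound. It also gives an exact expression for the contraction in each update. This is the simplest proof of the full statement that we know. However, we do not obtain a proof with fewer inequalities than the single-coordinate argument of Frommer and Szyld (2023), which follows Griebel and Oswald (2012) and extends readily to blocks. See §6 for the comparison.

## 2 SETUP AND BACKGROUND

**Notation.** Write $[n]=\{1,\dots,n\}$. For a nonempty $J\subseteq[n]$, the matrix $X_J$ consists of the rows of $X$ indexed by $J$, and $K_{J,J}$ is the corresponding principal submatrix of $K$. Put
$$
\langle X,Y\rangle=\operatorname{tr}(X^\top Y),\qquad \|X\|_F^2=\langle X,X\rangle,\qquad \|X\|_K^2=\langle X,KX\rangle .
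$$

**Rayleigh Quotients.** If $A$ is symmetric, expanding each column of $X$ in an orthonormal eigenbasis of $A$ gives
$$
\lambda_{\min}(A)\,\|X\|_F^2\le\langle X,AX\rangle\le\lambda_{\max}(A)\,\|X\|_F^2. \tag{1}
$$

**Alternating Projection.** Let $K\in\mathbb R^{n\times n}$ be symmetric positive definite, let $B\in\mathbb R^{n\times l}$, and let $W^*=K^{-1}B$. The solver starts from $W=W^{(0)}$ and $R=B-KW^{(0)}$. Wu et al. take $W^{(0)}=0$, but any starting point is allowed here. An *update on $J$* is
$$
W\leftarrow W+S,\qquad R\leftarrow R-KS,\qquad\text{where } S_J=K_{J,J}^{-1}R_J \text{ and } S \text{ is zero outside } J. \tag{2}
$$
An update leaves $R+KW$ unchanged, so $R=K(W^*-W)$ at all times. We call $\|W-W^*\|_K^2$ the *squared error*.

**Block Selection.** Fix a partition $\mathcal P$ of $[n]$ into $m$ blocks. The modified Gauss–Southwell (GS) rule updates on a block
$$
I\in\operatorname*{arg\,max}_{J\in\mathcal P}\ \|R_J\|_F^2, \tag{3}
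$$
with ties broken arbitrarily. An *epoch* consists of $m$ such updates. This is Algorithm 1 of Wu et al. (2024), whose stopping test only truncates the sequence of iterates.

## 3 METHOD

This section describes the argument. The complete proof is in §A.

**High Level Approach.** The solver only updates on blocks of $\mathcal P$, but (2) makes sense for every nonempty index set. Lemma 1 in §A shows that an update on $J$ lowers the squared error by
$$
\|R_J\|_F^2/\mu_J ,
$$
where $\mu_J$ depends on the current residual and lies between the extreme eigenvalues of $K_{J,J}$.

**Compare with the Full Update.** The update on $J=[n]$ lands on $W^*$, so it removes the entire squared error. Hence, when $R\ne0$, the fraction of the squared error removed by an update on $I$ is exactly
$$
\frac{\|R_I\|_F^2}{\|R\|_F^2}\cdot\frac{\mu_{[n]}}{\mu_I}. \tag{4}
$$
The selection rule controls the first factor, and the spectrum controls the second. The full update serves only as a comparison and is never computed.

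## 4 CONVERGENCE

Write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme eigenvalues of $K$, and set
$$
\lambda'_{\max}=\max_{I\in\mathcal P}\lambda_{\max}(K_{I,I}),\qquad \kappa'=\frac{\lambda'_{\max}}{\lambda_{\min}},\qquad \kappa=\frac{\lambda_{\max}}{\lambda_{\min}}.
$$
Under the GS rule, the two factors in (4) are at least $1/m$ and $1/\kappa'$. This gives the theorem.

**Theorem 1** (Wu et al., 2024). *Let $W^{(t)}$ be the iterate after $t$ epochs of the updates (2) with the rule (3). Then*
$$
\|W^{(t)}-W^*\|_K^2\le\exp(-t/\kappa')\,\|W^{(0)}-W^*\|_K^2 ,
$$
*and $\kappa'\le\kappa$.*

Wu et al. remark that this bound misses the case of a single block, where one update solves the system. Expression (4) covers that case, since both factors equal $1$ when $I=[n]$.

For $m\ge2$, expression (4) gives slightly more than the theorem. An update makes the residual vanish on its own block, so afterwards at most $m-1$ blocks have a nonzero residual. Every update after the first therefore removes at least a fraction $1/((m-1)\kappa')$ of the squared error. This use of the vanishing block is familiar from greedy coordinate descent and Kaczmarz methods (Nutini et al., 2015; Bai and Wu, 2018).

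## 5 EXAMPLE

Both factors in (4) can attain their lower bounds at once. Take $n=m\ge2$ with singleton blocks, and fix $c\ge1$. With $E$ the identity matrix and $\mathbf 1$ the all-ones vector, let
$$
K=E+\frac{c-1}{m-1}\big(mE-\mathbf 1\mathbf 1^\top\big),\qquad B=\mathbf 1,\qquad W^{(0)}=0 .
$$
The matrix in parentheses is positive semidefinite and annihilates $\mathbf 1$, so $\lambda_{\min}=1$ and $W^*=\mathbf 1$. Every diagonal entry of $K$ equals $c$, so $\kappa'=c$.

The initial squared error is $m$. By Lemma 1, the first update lowers it by $1/c$, which is exactly the fraction $1/(m\kappa')$. Hence no bound that holds for every update and depends only on $m$ and $\kappa'$ improves on the one proved in §A. The example does not address sharpness over a whole epoch.

## 6 RELATED WORK

Relaxing the equation with the largest residual is an old idea, associated with Gauss and Southwell. Leventhal and Lewis (2010) proved a linear rate in the $K$-norm for randomly chosen coordinates. Griebel and Oswald (2012) gave a short analysis of greedy and random selection for general subspace splittings. Thoppe et al. (2014) analyzed exact block solves under a different rule, which selects the block of greatest improvement. Nutini et al. (2015, 2022) studied GS rules for smooth objectives through strong convexity and the PL inequality, and Wu et al. (2024) build on that line of work.

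The closest earlier proof, and the shortest we know, is that of Frommer and Szyld (2023, Theorem 2(ii)). They attribute its essentials to Leventhal and Lewis and to Griebel and Oswald. With equal weights and no relaxation, it gives Theorem 1 for singleton blocks and one right-hand side. Table 1 compares the arguments.

**Table 1:** How each proof obtains the facts it needs.

| | Wu et al. | Frommer and Szyld | This note |
|---|---|---|---|
| Setting | blocks, several right-hand sides | coordinates, one right-hand side | blocks, several right-hand sides |
| Progress of an update | decrease of an objective, then an eigenvalue bound | expansion of the $K$-norm | Lemma 1 with $J=I$ |
| Remaining error | gradient, PL lemma, and objective-to-error lemma | a separate identity and eigenvalue bound | Lemma 1 with $J=[n]$ |
| Greedy choice | maximum $\ge$ mean | weighted form of maximum $\ge$ mean | maximum $\ge$ mean |

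Relative to Wu et al., we remove the objective, its gradient, strong convexity, the PL lemma and the conversion lemma. Relative to Frommer and Szyld, we merge two steps into one and cover blocks at no extra cost, but we do not treat their weights or relaxation parameter. All three proofs end with the same numerical estimates.

The idea of comparing the gain of one greedy choice with the gain of a whole set comes from submodular maximization (Nemhauser et al., 1978). Das and Kempe (2011) bound such a quotient by eigenvalues in their analysis of subset selection for regression. Expression (4) applies their viewpoint to block updates of a linear system.

## 7 CONCLUSION

We proved the convergence rate of greedy alternating projection by comparing each block update with the update that solves the whole system. One lemma evaluates both. The argument recovers the theorem of Wu et al. (2024) in full without tools from convex optimization, and its bound for a single update is attained.

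---

# Supplementary Material

## A Proofs

**Lemma 1.** *For every nonempty $J\subseteq[n]$, an update on $J$ lowers the squared error by $\|R_J\|_F^2/\mu_J$ for some $\mu_J\in[\lambda_{\min}(K_{J,J}),\,\lambda_{\max}(K_{J,J})]$.*

*Proof.* Let $D=W^*-W$, so that $KD=R$. The update replaces $D$ by $D-S$. By (2), $S$ vanishes outside $J$, and $KS$ agrees with $R$ on $J$. Hence
$$
\|D\|_K^2-\|D-S\|_K^2=\langle 2R-KS,\,S\rangle=\langle R_J,\,K_{J,J}^{-1}R_J\rangle .
$$
Now apply (1) to $K_{J,J}^{-1}$, whose eigenvalues are the reciprocals of those of $K_{J,J}$. $\square$

**Theorem 1** (restated). *Let $W^{(t)}$ be the iterate after $t$ epochs of the updates (2) with the rule (3). Then*
$$
\|W^{(t)}-W^*\|_K^2\le\exp(-t/\kappa')\,\|W^{(0)}-W^*\|_K^2 ,
$$
*and $\kappa'\le\kappa$.*

*Proof.* Consider one update, on the block $I$. If $R=0$, the error is zero and stays zero, so assume $R\neq0$. An update on $[n]$ would move $W$ to $W+K^{-1}R=W^*$. By Lemma 1, the current squared error is therefore $\|R\|_F^2/\mu_{[n]}$. By Lemma 1 again, the update on $I$ removes the fraction
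$$
\frac{\|R_I\|_F^2}{\|R\|_F^2}\cdot\frac{\mu_{[n]}}{\mu_I}\ \ge\ \frac1m\cdot\frac{\lambda_{\min}}{\lambda'_{\max}}=\frac1{m\kappa'}
$$
of it, because $\|R_I\|_F^2$ is the largest of $m$ numbers that sum to $\|R\|_F^2$. Each of the $mt$ updates thus multiplies the squared error by at most $1-1/(m\kappa')\le e^{-1/(m\kappa')}$, which proves the rate.

Finally, pad a top eigenvector of any $K_{I,I}$ with zeros and apply (1) to $K$. This gives $\lambda_{\max}(K_{I,I})\le\lambda_{\max}$, so $\kappa'\le\kappa$. $\square$
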